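\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\tD}{\widetilde D}
\newcommand{\tL}{\widetilde L}
\newcommand{\tw}{\widetilde\omega}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Nonsmooth and\\ Relatively Weakly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Bi and Zhang proved $\mathcal O(\varepsilon^{-4})$ complexity bounds for three Bregman methods on composite problems whose loss and regularizer are both nonsmooth and nonconvex. We give a shorter, self-contained proof of all three theorems, with the same hypotheses and the same or smaller constants. It rests on one deterministic inequality, which bounds the progress of an iteration by the optimal value of its subproblem and involves no model, regularizer or subgradient. For each method, that value is then estimated by maximizing a quadratic in one variable.
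\end{abstract}

\section{Introduction}

We consider the minimization of a loss plus a regularizer,
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+r(x),\qquad F^*:=\inf F>-\infty,
\end{equation}
where neither $f:\R^d\to\R$ nor $r:\R^d\to\R$ need be smooth or convex. The geometry comes from a differentiable, $1$-strongly convex function $\omega:\R^d\to\R$ and its Bregman distance
\[
D(y,x):=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle\ \ge\ \tfrac12\|y-x\|^2 .
\]

\begin{definition}[Relative Weak Convexity \citep{ZH}]
A function $\varphi:\R^d\to\R$ is $\rho\omega$-relatively weakly convex ($\rho\omega$-RWC) when $\varphi+\rho\omega$ is convex. The set $\partial\varphi(x):=\partial(\varphi+\rho\omega)(x)-\rho\nabla\omega(x)$ is then nonempty, and consists of the vectors $g$ with
\begin{equation}\label{eq:subgrad}
\varphi(y)\ge\varphi(x)+\langle g,y-x\rangle-\rho D(y,x)\quad\text{for all }y.
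\end{equation}
\end{definition}

Let $F$ be $\rho_F\omega$-RWC and let $0<\lambda<1/\rho_F$. Then $F+\lambda^{-1}D(\cdot,x)$ is strongly convex. Its minimum value is the Bregman Moreau envelope $F_\lambda(x)$, and its minimizer is the proximal point $\hat x$. Clearly $F^*\le F_\lambda\le F$.

\begin{definition}[Bregman Stationarity Measure \citep{ZH}]
Put
\[
S(x):=\lambda^{-2}\bigl(D(\hat x,x)+D(x,\hat x)\bigr).
\]
A point $x$ is $\varepsilon$-stationary when $S(x)\le\varepsilon^2$.
\end{definition}

\citet{JBZ}, who write $D^{\rm sym}_{\omega,\lambda}(\hat x,x)$ for $S(x)$, bound this measure for a proximal subgradient method, a stochastic model-based method, and a variant that samples $\omega$ as well. Their analysis has four descent lemmas. Each is obtained by expanding the optimality condition of an update and regrouping the terms to fit the growth condition at hand.

These computations can be avoided by leaving the subproblem whole. In each method, $x^{k+1}$ minimizes a strongly convex function $\Psi_k$. All that the analysis needs beyond this is an upper bound on $\Psi_k(\hat x^k)$, which is the accuracy assumption itself, and a lower bound on $\min\Psi_k$, which comes from completing a square.

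\subsection{Contributions}

Theorems~\ref{thm:bpg}, \ref{thm:bsmm} and~\ref{thm:sbmm} below are the theorems with the same numbers in \citet{JBZ}, including every case and every constant-step bound. Our contribution is their proof. It stays within the Moreau envelope method and simplifies the original in three ways.
\begin{itemize}
\item One inequality for an arbitrary $\Psi_k$ (Lemma~\ref{lem:main}) replaces the separate descent computations. It follows by using an elementary growth property of minimizers twice. No optimality inclusion or three-point identity is needed, and these two lemmas are the only ones in the paper.
\item The potential already contains the accumulated stationarity measure and, where needed, the objective gap. This removes the summations by parts. Both parts of Theorem~\ref{thm:bsmm} come from a single summation, which also shows that the expectations involved are finite.
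\item The relative weak convexity of the expected objective is read off from a supremum formula. The seven cases for the deterministic step sizes are replaced by a direct estimate, which lowers the constants $24$ and $32$ in Theorem~\ref{thm:bpg}(c) to $12$.
\end{itemize}

\subsection{Literature Review and Related Work}

\paragraph{Proximal subgradient methods.}
The use of the Moreau envelope as a potential, with $\hat x^k$ as comparison point, is due to \citet{DD}. \citet{ZZZ} allow both $f$ and $r$ to be weakly convex in the Euclidean sense, and introduce subgradient bounds that grow with the envelope.

\paragraph{Bregman proximal methods.}
Lemma~\ref{lem:growth} is a form of the three-point inequality of \citet{CT}. The gap in \eqref{eq:gap} is the quantity through which \citet{ZH} and \citet{JBZ} control $S$. Adding a step-weighted objective gap to the envelope is an idea of \citet{FH}, who treat a relatively smooth loss and a convex regularizer. Our potential $V_k$ adapts theirs.

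\paragraph{Stochastic model-based methods.}
\citet{DDM} bound the one-sided distance $D(\hat x,x)$ for Bregman model-based methods. The weights $t_k/(1-t_k\rho)$ and the statement of Proposition~\ref{prop:rwc} appear there. The closest precedent for Lemma~\ref{lem:main} is \citet[Lemma~3.5]{SGT}, whose stability index is the sampled loss minus the optimal value of the subproblem. Their result is Euclidean and measures this difference at $x^k$. Lemma~\ref{lem:main} carries the idea over to the symmetrized Bregman measure, and its second form measures the difference at $x^{k+1}$, where $r$ cancels. From \citet{JBZ} we keep the comparison with the model centered at $x^{k+1}$, the exponential and maximum arguments for envelope-dependent growth, and the way of absorbing the factor $c(m)$. We know of no earlier proof of their theorems other than their own.

\subsection{Notation}

The norm is Euclidean, and $\E_k$ is expectation given the samples drawn before iteration $k$. Sums and minima over $k$ run over $0\le k<K$ unless indicated otherwise. Each section specifies $\rho_F$. We always take $0<\lambda<1/\rho_F$ and $t_k>0$, and write
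\[
\theta:=1-\lambda\rho_F,\qquad \Delta_\lambda:=F_\lambda(x^0)-F^*,\qquad \Delta:=F(x^0)-F^*\ \ge\ \Delta_\lambda .
\]

\section{Bregman Proximal Subgradient Method}\label{sec:bpg}

We begin with the deterministic method and with the lemma on which all three analyses rest.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{as:rwc}
For some $\rho_f,\rho_r>0$, the loss $f$ is $\rho_f\omega$-RWC and the regularizer $r$ is $\rho_r\omega$-RWC. We set $\rho_F:=\rho_f+\rho_r$.
\end{assumption}

\begin{assumption}\label{as:ub}
One of the following holds at every $x\in\R^d$, with positive constants.
\begin{enumerate}[label=\textbf{A\arabic*:},leftmargin=3.5em,itemsep=0pt]
\item $\|g\|\le L_F$ for all $g\in\partial F(x)$.
\item $\|g\|^2\le\alpha(F_\lambda(x)-F^*)+\beta$ for all $g\in\partial F(x)$.
\item $\|g\|\le L_f$ for all $g\in\partial f(x)$.
\end{enumerate}
\end{assumption}

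\subsection{Algorithm BPG}

Given $x^k$ and $t_k<1/\rho_r$, the method picks $g_k\in\partial f(x^k)$ and sets $x^{k+1}=\argmin\Psi_k$, where
\[
\Psi_k(y):=f(x^k)+\langle g_k,y-x^k\rangle+r(y)+\frac1{t_k}D(y,x^k).
\]
Define the effective step $s_k:=t_k/(1-t_k\rho_r)\ge t_k$. Since $1/s_k=1/t_k-\rho_r$, the function $\Psi_k-\omega/s_k$ is convex.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:bpg}
Let Assumption~\ref{as:rwc} hold, let $\{x^k\}$ be generated by BPG, and put $\kappa:=\frac1{2\lambda(1-\lambda\rho_r)^2}$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Under A1:} If $t_k\le\lambda$ for all $k$, then
\begin{equation}\label{eq:a}
\min_k S(x^k)\le\frac{\Delta_\lambda+\kappa L_F^2\sum_k t_k^2}{\theta\sum_k t_k}.
\end{equation}
For $\lambda=\frac1{2\rho_F}$, $\delta\ge\Delta_\lambda$ and $t_k\equiv\min\bigl\{\lambda,\sqrt{\delta/(\kappa L_F^2K)}\bigr\}$, this gives
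\[
\min_k S(x^k)\le8\max\Bigl\{\frac{\rho_F\delta}K,\ L_F\sqrt{\frac{\rho_F\delta}K}\Bigr\}.
\]
\item \textbf{Under A2:} If $t_k\le\lambda$ for all $k$ and $\sum_k t_k^2\le C$, then \eqref{eq:a} holds with $\alpha C_F+\beta$ in place of $L_F^2$, where $C_F:=(\Delta_\lambda+\kappa\beta C)e^{\kappa\alpha C}$. For $\lambda=\frac1{2\rho_F}$, $\delta\ge\Delta_\lambda$ and $\bar C>0$, put
\[
\bar C_F:=(\delta+4\rho_F\beta\bar C)e^{4\rho_F\alpha\bar C},\qquad G:=\sqrt{\alpha\bar C_F+\beta}.
\]
Then $t_k\equiv\min\bigl\{\lambda,\sqrt{\delta/(\kappa G^2K)},\sqrt{\bar C/K}\bigr\}$ gives
\[
\min_k S(x^k)\le8\max\Bigl\{\frac{\rho_F\delta}K,\ G\sqrt{\frac{\rho_F\delta}K},\ \frac{\delta}{2\sqrt{\bar CK}}\Bigr\}.
\]
\item \textbf{Under A3:} If $\{t_k\}$ is nonincreasing and $t_0<1/\rho_r$, then
\begin{equation}\label{eq:c}
\min_k S(x^k)\le\frac{\Delta_\lambda+\frac{s_0}\lambda\Delta+\frac{2L_f^2}\lambda\sum_k s_kt_k}{\theta\sum_k s_k}.
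\end{equation}
For $\lambda=\frac1{2\rho_F}$, $\delta\ge\Delta$ and $t_k\equiv\min\bigl\{\lambda,\frac1{2L_f}\sqrt{\delta/(\rho_FK)}\bigr\}$, this gives
\[
\min_k S(x^k)\le12\max\Bigl\{\frac{\rho_F\delta}K,\ L_f\sqrt{\frac{\rho_F\delta}K}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The theorem is derived in Appendix~\ref{app:bpg} from the next lemma, which is also proved there. The lemma assumes nothing about how $\Psi_k$ is built, so it applies equally to each sample path of a stochastic method.

\begin{lemma}\label{lem:main}
Let $F$ be $\rho_F\omega$-RWC. For each $k$, let $s_k>0$, let $\Psi_k:\R^d\to\R$ be any function with $\Psi_k-\omega/s_k$ convex, and let $x^{k+1}=\argmin\Psi_k$. Define the error
\begin{equation}\label{eq:e}
e_k:=\Psi_k(\hat x^k)-F(\hat x^k)-\Bigl(\rho_F+\frac1{s_k}\Bigr)D(\hat x^k,x^k)
\end{equation}
and the potentials, all of whose terms are nonnegative,
\[
U_k:=\bigl(F_\lambda(x^k)-F^*\bigr)+\theta\sum_{j<k}s_jS(x^j),\qquad V_k:=U_k+\frac{s_k}\lambda\bigl(F(x^k)-F^*\bigr).
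\]
Then
\begin{align}
U_{k+1}-U_k&\le\frac{s_k}\lambda\bigl(F(x^k)-\min\Psi_k+e_k\bigr),\label{eq:U}\\
V_{k+1}-V_k&\le\frac{s_k}\lambda\bigl(F(x^{k+1})-\min\Psi_k+e_k\bigr)\qquad\text{if }s_{k+1}\le s_k.\label{eq:V}
\end{align}
\end{lemma}

For all three methods, $e_k$ is nonpositive, at least in conditional mean. We use \eqref{eq:U} when the growth of $f+r$ is controlled. When only that of $f$ is controlled we use \eqref{eq:V}, because $F(x^{k+1})-\min\Psi_k=(F-\Psi_k)(x^{k+1})$ and $r$ cancels from $F-\Psi_k$.

\section{Bregman Stochastic Model-Based Minimization}\label{sec:bsmm}

Now $f$ is available only through random models $f_x(\cdot;\xi):\R^d\to\R$, where $x$ is the center and $\xi\sim P$. Here and in Section~\ref{sec:sbmm}, all sampled functions are jointly measurable in their arguments, and $r$ is lower semicontinuous.

\subsection{Preliminaries and Assumptions}

Write $\Dmin(x,y):=\min\{D(x,y),D(y,x)\}$.

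\begin{assumption}\label{as:model}
There are $\tau,\rho>0$ and nonnegative functions $\tL,L$ such that, for every $x$:
\begin{enumerate}[label=\textbf{A(\arabic*):},leftmargin=4em,itemsep=0pt]
\item $\E f_x(x;\xi)=f(x)$, and $\E f_x(y;\xi)\le f(y)+\tau\Dmin(x,y)$ for all $y$.
\item Almost surely, $f_x(\cdot;\xi)+r$ is $\rho\omega$-RWC.
\item $\E\tL^2(x;\xi)\le L^2(x)$ and, almost surely, for all $y$,
\[
f_x(x;\xi)-f_x(y;\xi)\le\tL(x;\xi)\sqrt{\Dmin(x,y)}.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:growth}
For some $\alpha\ge0$ and $\beta>0$, we have $L^2(x)\le\alpha(F_\lambda(x)-F^*)+\beta$ for all $x$.
\end{assumption}

By A(1) and A(3), each $f_x(y;\cdot)$ is integrable. The next proposition lets us take $\rho_F:=\tau+\rho$.

\begin{proposition}\label{prop:rwc}
Under Assumption~\ref{as:model}, $F$ is $(\tau+\rho)\omega$-RWC.
\end{proposition}

\subsection{Algorithm BSMM}

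At iteration $k$, the method draws a fresh sample $\xi_k\sim P$ and sets $x^{k+1}=\argmin\Psi_k$, where
\[
\Psi_k(y):=f_{x^k}(y;\xi_k)+r(y)+\frac1{t_k}D(y,x^k).
\]
It returns $x^{\bar k}$, with $\bar k\in\{0,\dots,K-1\}$ drawn independently and $\mathbb P(\bar k=k)$ proportional to $t_k$. The effective step is now $s_k:=t_k/(1-t_k\rho)$, so that $\Psi_k-\omega/s_k$ is again convex.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:bsmm}
Let Assumptions~\ref{as:model} and~\ref{as:growth} hold, and let $\{t_k\}$ be nonincreasing with $t_0<\min\{1/\rho,1/\tau\}$. Put
\[
b_k:=\frac{t_k^2}{\lambda(1-t_k\rho)(1-t_k\tau)},\qquad B:=\sum_k b_k .
\]
If $\alpha B<1$, then the output of BSMM satisfies
\begin{equation}\label{eq:bsmm}
\E S(x^{\bar k})\le\frac{\Delta_\lambda+\frac{s_0}\lambda\Delta+\beta B}{\theta(1-\alpha B)\sum_k t_k}.
\end{equation}
For $\lambda=\frac1{2\rho_F}$, $\delta\ge\Delta$ and $t_k\equiv c/\sqrt K$, where $c\le\min\{\frac1{2\rho},\frac1{2\tau}\}$ and $8\alpha\rho_Fc^2<1$, this gives
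\begin{equation}\label{eq:bsmm-rate}
\E S(x^{\bar k})\le\frac2{c\sqrt K}\cdot\frac{\delta+4\rho_Fc\delta/\sqrt K+8\rho_F\beta c^2}{1-8\alpha\rho_Fc^2}.
\end{equation}
\end{theorem}

Part (a) of \citet[Theorem~3.1]{JBZ} is the case $\alpha=0$, $\beta=L_f^2$, and part (b) is the case $\alpha>0$. The proofs for this section are in Appendix~\ref{app:bsmm}.

\section{Model-Based Minimization with Stochastic Bregman Distances}\label{sec:sbmm}

The last method also replaces $\omega$ by samples $\tw(\cdot;\xi)$. We write $\tD(y,x;\xi)$ for the Bregman distance of $\tw(\cdot;\xi)$, and $F_x(y;\xi):=f_x(y;\xi)+r(y)$.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{as:sampled}
Almost surely, $\tw(\cdot;\xi)$ is differentiable and $1$-strongly convex. There are $\tau,\rho,L>0$ and a nonnegative function $\tL$ such that, for every $x$:
\begin{enumerate}[label=\textbf{A(\arabic*):},leftmargin=4em,itemsep=0pt]
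\item $\tw(x;\xi)$ and $\nabla\tw(x;\xi)$ are integrable, with means $\omega(x)$ and $\nabla\omega(x)$.
\item Assumption~\ref{as:model}.A(1) holds, and almost surely $F_x(\cdot;\xi)+\rho\tw(\cdot;\xi)$ is convex.
\item $\E\tL^2(x;\xi)\le L^2$ and, almost surely, for all $y$,
\[
F_x(x;\xi)-F_x(y;\xi)\le\tL(x;\xi)\sqrt{\min\{\tD(x,y;\xi),\tD(y,x;\xi)\}}.
\]
\end{enumerate}
\end{assumption}

The proof of Proposition~\ref{prop:rwc} covers this setting too, so we keep $\rho_F=\tau+\rho$. Let $\tD_k$ be the average of $\tD(\cdot,\cdot;\xi)$ over the $m$ samples drawn at iteration $k$.

\begin{assumption}\label{as:c}
For some $c(m)\in(0,1]$ and all $k$,
\[
\E_k\tD_k(\hat x^k,x^{k+1})\ge c(m)\,\E_kD(\hat x^k,x^{k+1}).
\]
\end{assumption}

\citet{JBZ} also require $c(m)\to1$ as $m\to\infty$. This serves only to ensure that the batch size condition below can be met.

\subsection{Algorithm SBMM}

With a fixed step $t$ and batch size $m$, iteration $k$ draws fresh independent samples $\xi_{k,1},\dots,\xi_{k,m}\sim P$ and sets $x^{k+1}=\argmin\Psi_k$, where
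\[
\Psi_k(y):=\frac1m\sum_{i=1}^m\Bigl(F_{x^k}(y;\xi_{k,i})+\frac1t\tD(y,x^k;\xi_{k,i})\Bigr).
\]
The output is $x^{\bar k}$, with $\bar k$ independent and uniform on $\{0,\dots,K-1\}$. Put $s:=t/(1-t\rho)$.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:sbmm}
Let Assumptions~\ref{as:sampled} and~\ref{as:c} hold, write $c=c(m)$, and let $\frac{\lambda(1-c)}{1-\lambda\tau-\lambda\rho c}<t<\frac1\rho$. Then $\Gamma:=\bigl(\theta s-\lambda(1-c)\bigr)/c$ is positive, and the output of SBMM satisfies
\begin{equation}\label{eq:sbmm}
\E S(x^{\bar k})\le\frac{\Delta_\lambda}{\Gamma K}+\frac{stL^2}{4\lambda c\Gamma}.
\end{equation}
For $K>1$, $t=\frac1{\rho\sqrt K}$ and $1-c\le\frac\theta{2\lambda\rho\sqrt K}$, this gives
\begin{equation}\label{eq:sbmm-rate}
\E S(x^{\bar k})\le\frac1{\sqrt K}\Bigl(\frac{2\rho\Delta_\lambda}\theta+\frac{L^2}{2\lambda\rho\theta}\Bigr).
\end{equation}
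\end{theorem}

The proof, in Appendix~\ref{app:sbmm}, reuses the inequality behind Lemma~\ref{lem:main} with one distance replaced by its sampled version.

\section{Conclusion}

The guarantees for BPG, BSMM and SBMM follow from one comparison between the minimizer of the subproblem and the proximal point of $F$. The growth conditions enter only through a lower bound on the optimal value of the subproblem. To treat another model or growth condition in this way, one needs to supply such a bound and check the sign of the mean of $e_k$.

\appendix

\section{A Property of the Bregman Distance}

\begin{lemma}\label{lem:growth}
If $\Psi-\sigma\omega$ is convex and $z$ minimizes $\Psi$, then $\Psi(y)\ge\Psi(z)+\sigma D(y,z)$ for all $y$.
\end{lemma}

\begin{proof}
The function $h:=\Psi-\sigma D(\cdot,z)$ is convex. For $0<u<1$ and $z_u:=z+u(y-z)$, convexity and $\Psi(z_u)\ge\Psi(z)$ give
\[
h(y)-h(z)\ge\frac{h(z_u)-h(z)}u\ge-\sigma\frac{D(z_u,z)}u .
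\]
The last term tends to $0$ as $u\downarrow0$, since $\omega$ is differentiable at $z$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:bpg}}\label{app:bpg}

From here on, when $k$ is fixed we write $x,\hat x,x^+$ for $x^k,\hat x^k,x^{k+1}$. Each estimate of $\min\Psi_k$ uses $aq-bq^2\le a^2/(4b)$, valid for $b>0$.

\subsection{Proof of Lemma~\ref{lem:main}}

Apply Lemma~\ref{lem:growth} to $F+\lambda^{-1}D(\cdot,x)$, with $\sigma=1/\lambda-\rho_F=\theta/\lambda$ and $y=x$:
\begin{equation}\label{eq:gap}
F(x)\ge F(\hat x)+\frac1\lambda D(\hat x,x)+\frac\theta\lambda D(x,\hat x)=F(\hat x)+\rho_FD(\hat x,x)+\lambda\theta S(x).
\end{equation}
Apply it to $\Psi_k$, with $\sigma=1/s_k$ and $y=\hat x$, and then use \eqref{eq:e} and \eqref{eq:gap}:
\begin{equation}\label{eq:chain}
\min\Psi_k+\frac1{s_k}D(\hat x,x^+)\ \le\ \Psi_k(\hat x)\ \le\ F(x)+e_k-\lambda\theta S(x)+\frac1{s_k}D(\hat x,x).
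\end{equation}
Since $F_\lambda(x^+)\le F(\hat x)+\lambda^{-1}D(\hat x,x^+)$, we also have
\begin{equation}\label{eq:env}
\lambda\bigl(F_\lambda(x^+)-F_\lambda(x)\bigr)\le D(\hat x,x^+)-D(\hat x,x).
\end{equation}
Inserting \eqref{eq:env} in \eqref{eq:chain} gives \eqref{eq:U}. If $s_{k+1}\le s_k$, then $V_{k+1}-V_k\le U_{k+1}-U_k+\frac{s_k}\lambda(F(x^+)-F(x))$, and \eqref{eq:V} follows.\qed

\subsection{Proof of Theorem~\ref{thm:bpg}}

As $\rho_F+1/s_k=\rho_f+1/t_k$, inequality \eqref{eq:subgrad} for $f$ says that $e_k\le0$. Moreover,
\[
\theta\Bigl(\sum_k s_k\Bigr)\min_kS(x^k)\le U_K\le V_K\qquad\text{and}\qquad s_k\ge t_k,
\]
so it suffices to bound $U_K$ or $V_K$ by the stated numerator.

\medskip\noindent(a) Choose $v_k\in g_k+\partial r(x)\subseteq\partial F(x)$. By \eqref{eq:subgrad} for $r$, for every $y$,
\[
\Psi_k(y)\ge F(x)+\langle v_k,y-x\rangle+\frac{\|y-x\|^2}{2s_k}\ge F(x)-\frac{s_k}2\|v_k\|^2 .
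\]
Thus \eqref{eq:U} and $t_k\le\lambda$ give $U_{k+1}-U_k\le\frac{s_k^2}{2\lambda}\|v_k\|^2\le\kappa t_k^2\|v_k\|^2$. Sum over $k$ and use $\|v_k\|\le L_F$.

\medskip\noindent(b) Now $\|v_k\|^2\le\alpha U_k+\beta$, so the same inequality gives $U_{k+1}\le e^{\kappa\alpha t_k^2}(U_k+\kappa\beta t_k^2)$. Iterating, $U_k\le C_F$ for $k\le K$. Hence $\|v_k\|^2\le\alpha C_F+\beta$, and we sum as in (a).

\medskip\noindent(c) The increment of a finite convex function along a segment is the line integral of its subgradients. Applied to $f+\rho_f\omega$ and $\omega$, this shows that $f$ is $L_f$-Lipschitz. Therefore, for every $y$,
\[
F(y)-\Psi_k(y)\le2L_f\|y-x\|-\frac{\|y-x\|^2}{2t_k}\le2t_kL_f^2 .
\]
Since $\{s_k\}$ is nonincreasing, \eqref{eq:V} gives $V_{k+1}-V_k\le2L_f^2s_kt_k/\lambda$. Sum over $k$.

\medskip\noindent\emph{Constant steps $t_k\equiv t$.} Here $\theta=\frac12$ and $\kappa\le4\rho_F$. In (b) take $C=\bar C$, so that $C_F\le\bar C_F$. In (a) and (b), the choice of $t$ makes the numerator of \eqref{eq:a} at most $2\delta$, so the bound is at most $4\delta/(Kt)$. In (c) we have $t\le s_k$, $t\le\lambda$ and $2L_f^2Kt^2/\lambda\le\delta$, so each of the three terms of \eqref{eq:c} contributes at most $2\delta/(Kt)$. The stated bounds follow because $1/t$ is the largest of the reciprocals of the entries defining $t$.\qed

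\section{Proof of Results in Section~\ref{sec:bsmm}}\label{app:bsmm}

\subsection{Proof of Proposition~\ref{prop:rwc}}

By Assumption~\ref{as:model}.A(1),
\[
F(y)+(\tau+\rho)\omega(y)=\sup_x\Bigl\{\E\bigl[f_x(y;\xi)+r(y)+\rho\omega(y)\bigr]+\tau\bigl(\omega(y)-D(y,x)\bigr)\Bigr\},
\]
the supremum being attained at $x=y$. Each expression in braces is a convex plus an affine function of $y$, so the supremum is convex. Under Assumption~\ref{as:sampled}, write $\tw(y;\xi)$ for $\omega(y)$ inside the expectation.\qed

\subsection{Proof of Theorem~\ref{thm:bsmm}}

Put $\ell_k:=\tL(x;\xi_k)$ and $n_k:=f(x)-f_x(x;\xi_k)$. As $\rho_F+1/s_k=\tau+1/t_k$, condition A(1) gives $\E_ke_k\le0$ and $\E_kn_k=0$.

Fix $y$ and let $q:=\sqrt{D(y,x)}$. Averaging A(3) for the models centered at $y$ and using A(1) gives the deterministic bound $f(y)\le f(x)+\tau q^2+L(y)q$. Together with A(3) at the center $x$, this yields, for all $y$ at once,
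\[
F(y)-\Psi_k(y)\le n_k+\bigl(\ell_k+L(y)\bigr)q-\Bigl(\frac1{t_k}-\tau\Bigr)q^2\le n_k+\frac{t_k\bigl(\ell_k^2+L^2(y)\bigr)}{2(1-t_k\tau)} .
\]
Take $y=x^+$. Since $L^2(x^j)\le\alpha V_j+\beta$ for every $j$, inequality \eqref{eq:V} gives
\[
\Bigl(1-\frac{\alpha b_k}2\Bigr)V_{k+1}\le V_k+\frac{b_k}2(\ell_k^2+\beta)+\frac{s_k}\lambda(e_k+n_k).
\]
The left side is nonnegative and $\E_k\ell_k^2\le\alpha V_k+\beta$. Applying $\E_k$ and then $\E$, we get
\[
\Bigl(1-\frac{\alpha b_k}2\Bigr)\E V_{k+1}\le\Bigl(1+\frac{\alpha b_k}2\Bigr)\E V_k+\beta b_k .
\]
Because $\alpha b_k<1$, the number $M:=\max_{0\le k\le K}\E V_k$ is finite, and $\E V_{k+1}-\E V_k\le b_k(\alpha M+\beta)$. Summing gives $M\le V_0+B(\alpha M+\beta)$. Hence
\[
\theta\sum_k t_k\,\E S(x^k)\le\E V_K\le M\le\frac{V_0+\beta B}{1-\alpha B},
\]
which is \eqref{eq:bsmm}. For \eqref{eq:bsmm-rate}, substitute $\theta=\frac12$, $s_0/\lambda\le4\rho_Fc/\sqrt K$ and $B\le8\rho_Fc^2$.\qed

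\section{Proof of Results in Section~\ref{sec:sbmm}}\label{app:sbmm}

\subsection{Proof of Theorem~\ref{thm:sbmm}}

The lower bound on $t$ is a rearrangement of $\Gamma>0$. Define $e_k$ by \eqref{eq:e} with $s_k=s$. By A(1) and A(2) of Assumption~\ref{as:sampled}, $\E_ke_k\le0$. By A(3), the $i$th summand of $\Psi_k$ is everywhere at least $F_x(x;\xi_{k,i})-t\tL^2(x;\xi_{k,i})/4$. Therefore
\[
\E_k\min\Psi_k\ge F(x)-tL^2/4 .
\]
With $\omega_k:=\frac1m\sum_i\tw(\cdot;\xi_{k,i})$, the function $\Psi_k-\omega_k/s$ is convex. Lemma~\ref{lem:growth} for $\omega_k$ shows that \eqref{eq:chain} holds with $\tD_k(\hat x,x^+)$ in place of $D(\hat x,x^+)$. Apply $\E_k$ and Assumption~\ref{as:c}:
\[
c\,\E_kD(\hat x,x^+)\le D(\hat x,x)-\lambda\theta sS(x)+stL^2/4 .
\]
Subtract $cD(\hat x,x)$, use \eqref{eq:env} on the left and $D(\hat x,x)\le\lambda^2S(x)$ on the right, and divide by $\lambda c$:
\[
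\E_kF_\lambda(x^+)+\Gamma S(x)\le F_\lambda(x)+\frac{stL^2}{4\lambda c}.
\]
Taking expectations, summing over $k$ and using $F_\lambda\ge F^*$ proves \eqref{eq:sbmm}. Finally, the batch size condition says $\lambda(1-c)\le\theta t/2$. Thus $\Gamma\ge c\Gamma\ge\theta s/2\ge\theta t/2>0$, and the right side of \eqref{eq:sbmm} is at most $\frac{2\Delta_\lambda}{\theta tK}+\frac{tL^2}{2\lambda\theta}$. For $t=1/(\rho\sqrt K)$ this is \eqref{eq:sbmm-rate}.\qed

\end{document}
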